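# Uniform-PAC Reinforcement Learning with Linear Function Approximation under Joint Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a reinforcement learning (RL) algorithm can converge to the optimal policy while protecting every user in an infinite stream. Existing private algorithms publish a differentially private sequence of policies. We show that any algorithm of this kind makes $\Omega(1/\delta_p)$ large mistakes on a problem with two contexts, where $\delta_p$ is the privacy failure probability. We then prove that convergence is nevertheless compatible with $(\epsilon_p,\delta_p)$-joint differential privacy. For linear MDPs with arbitrary initial states, our polynomial-time algorithm MUTE has
$$\tilde O\big(d^3H^4/\epsilon^2+\mathrm{poly}(d,H)\,(1/(\epsilon_p\epsilon)+1/\epsilon_p^2)\big)$$
episodes that are $\epsilon$-suboptimal in its entire run, simultaneously for all $\epsilon\le 1$. The leading term is smaller by a factor of $H$ than that of the non-private algorithm FLUTE. The main idea is that a user may ask whether an update has happened only if that user could help to produce it.

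## 1 Introduction

In applications such as treatment planning and recommendation, each RL episode is an interaction with one person, and the system has no planned end date. Two requirements are then natural.

- **Convergence.** For every $\epsilon$, only a bounded number of users should ever receive an $\epsilon$-suboptimal policy. This is the uniform-PAC criterion of Dann et al. [4]. He, Zhou and Gu [7] achieved it for linear MDPs with their algorithm FLUTE.
- **Privacy.** The decisions made for all other users should reveal almost nothing about any one user. This is joint differential privacy (JDP) [15, 21, 23].

The two requirements conflict. Users of a rare type may arrive arbitrarily far apart, and a uniform-PAC algorithm must change its behavior after boundedly many of them. The moment of the change can then expose one such user. Existing private algorithms hide this moment with noise that grows with the number of episodes $K$. The resulting $\mathrm{polylog}(K)$ factor is harmless for regret, but it makes a mistake bound vacuous over an infinite run. This leads to our question:

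*Can a private RL algorithm with linear function approximation be uniform-PAC?*

The answer depends on what the algorithm shows to its users.

- If the algorithm publishes its policies, the answer is no (Theorem 4.1). This covers the private contextual bandit and RL algorithms that we know of.
- Under JDP the answer is yes (Theorem 5.1). Our algorithm MUTE (Multi-level Uniform-PAC value iTEration) handles linear MDPs with adversarial initial states. To our knowledge, no private mistake bound that is independent of $K$ and polylogarithmic in $1/\delta_p$ was previously available with such initial states, even for tabular MDPs.
- Privacy affects the leading term only through logarithms. That term is $\tilde O(d^3H^4/\epsilon^2)$, against $\tilde O(d^3H^5/\epsilon^2)$ for FLUTE. For linear contextual bandits it is $\tilde O(d^2/\epsilon^2)$, as in the non-private result of [7].

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_\Lambda=\sqrt{x^\top\Lambda x}$. The map $\mathrm{clip}_b$ is projection onto $[0,b]$. In sample complexities, $\tilde O$ hides powers of $\log(2dH/(\epsilon\delta\epsilon_p\delta_p))$. In regret bounds it also hides powers of $\log K$.

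## 2 Related Work

### 2.1 Uniform-PAC learning

After the tabular result of [4] and the linear result of [7], uniform-PAC bounds were obtained under bounded eluder dimension [24] and under linear $Q^\pi$-realizability with deterministic dynamics [14]. Liu et al. [16] studied a stronger last-iterate criterion. None of these works considers privacy. For linear MDPs, LSVI-UCB [11] has regret $\tilde O(\sqrt{d^3H^4K})$, and the minimax regret is $\tilde\Theta(d\sqrt{H^3K})$ for large $K$ [8].

From FLUTE we take the use of finite data sets at geometric accuracy levels and the fallback to coarser levels within an episode. We also use policy certificates in the spirit of [5], and parameter rounding as in [22].

### 2.2 Private bandits, RL and online learning

Shariff and Sheffet [21] studied JDP for linear contextual bandits. Vietri et al. [23] proved PAC and regret bounds for tabular MDPs, and Qiao and Wang [19] sharpened the regret. Private regret bounds for linear MDPs appear in [17, 18, 20]. All of these bounds depend on the length of the run.

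The closest work in technique is that of Cohen et al. [3]. They showed that publicly announcing when a count crosses a threshold requires error that grows with the horizon, and deduced a lower bound for private online learning (see also [6]). They also showed that point functions can be predicted, in the private prediction model of [13], with a horizon-independent number of mistakes. Theorem 4.1 is a bandit analogue of their lower bound, and our gate is a Gaussian version of their "mirror" mechanism. Our main contribution is the routing scheme that lets such gates drive value iteration at all accuracies at once.

Our regressions use uncertainty weights [9] and private preconditioning [12]. Related weighted estimators were used for private bandits in [2].

## 3 Preliminaries

An episodic MDP has states $\mathcal S$, a finite action set $\mathcal A$, horizon $H$, transition kernels $\mathbb P_h$, and random rewards in $[0,1]$ with means $r_h$.

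**Assumption 3.1 (linear MDP [11]).** There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$ such that
$$\mathbb P_h(\cdot\mid s,a)=\langle\phi(s,a),\theta_h(\cdot)\rangle,\qquad r_h(s,a)=\langle\phi(s,a),\mu_h\rangle .$$
Here $\|\mu_h\|_2\le\sqrt d$, and $\|\int f\,d\theta_h\|_2\le\sqrt d\,\|f\|_\infty$ for all bounded $f$.

The case $H=1$ is the linear contextual bandit. The initial state $s_1^k$ of episode $k$ may depend arbitrarily on the past. After seeing it, the learner selects and executes a policy $\pi_k$, which may depend on the history within the episode. Its gap is $\Delta_k=V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)$. Let $N_\epsilon=\sum_{k=1}^\infty\mathbb 1\{\Delta_k>\epsilon\}$.

**Definition 3.2.** An algorithm is *uniform-PAC* with sample complexity $f$ if, with probability at least $1-\delta$, we have $N_\epsilon\le f(\epsilon,\delta)$ for all $\epsilon>0$.

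As in [23], a *user* consists of an initial state together with the rewards in $[0,1]$ and the next states returned for every sequence of actions. For privacy, users are arbitrary and need not come from an MDP.

**Definition 3.3.** An algorithm is *$(\epsilon_p,\delta_p)$-JDP* if, for any two infinite user sequences that differ only in user $k$, and every measurable set $E$, the corresponding laws satisfy
$$\Pr\big((\pi_j)_{j\ne k}\in E\big)\le e^{\epsilon_p}\Pr{}'\big((\pi_j)_{j\ne k}\in E\big)+\delta_p .$$
It is a *billboard algorithm* [10] if $\pi_k$ is chosen before user $k$ arrives and the same inequality holds for the whole sequence $(\pi_j)_{j\ge1}$.

Policies determine actions, so this implies the usual definition of JDP in terms of actions.

## 4 Warm up: Hiding the Time of an Update

**Why are existing private algorithms not uniform-PAC?** They compute their policies from a private stream of statistics, so they are billboard algorithms. The same holds for locally private algorithms. A better choice of noise cannot repair this.

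**Theorem 4.1.** *Let $\epsilon_p<\infty$, and let $n$ be a positive integer with $n\delta_p\le1/16$. For every billboard algorithm, there are a bandit with two contexts and two actions and a fixed context sequence such that*
$$\Pr(N_{1/4}\ge n/12)\ge1/11 .$$

For $\delta<1/11$ the sample complexity is therefore $\Omega(1/\delta_p)$, and it is infinite when $\delta_p=0$. The proof is in Appendix A.

**Key technique: gates.** JDP allows different users to see different things. Call $\zeta$ an *$L$-noise* if it is a standard Gaussian projected onto $[-L,L]$. A *gate* with quota $q$ and scale $\sigma$ counts the users who arrive at it. Its $c$-th arrival *passes* if
$$c+\sigma\zeta>q+\sigma L \tag{1}$$
for a fresh $L$-noise $\zeta$, and is *stopped* otherwise. The first $q$ arrivals are always stopped, and at most $q+2\sigma L$ arrivals are ever stopped.

Stopped users supply the data for an update, and passing users are shown the result. One additional arrival shifts only $O(\sigma L)$ random decisions, each by $1/\sigma$ standard deviations. The privacy cost thus does not depend on how far apart the arrivals are.

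## 5 Private Uniform-PAC Bounds for Linear MDPs

**Intuition behind MUTE.** Every arrival brings a gate closer to opening, so a user may arrive only at a gate whose update that user can help to compute. With function approximation, this raises two difficulties.

First, one regression serves all users, including infinitely many who would add almost nothing to it. Each user must therefore predict, before acting, which level its trajectory will inform and by how much. MUTE estimates these quantities together with the value function.

Second, different users know different versions of each level, and the value function of a level depends on all coarser levels. Private regressions cannot be run for exponentially many combinations. MUTE keeps one chain of versions per level. Each version points to one version of the previous level, and users who find a pointer out of date vote to advance it.

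**Parameters.** Fix $\epsilon_p,\delta_p,\delta\in(0,1]$ and a large absolute constant $C_0$. Let $W=\lceil\log_2H\rceil$. Let $D=d^2$ if $H\ge2$ and $D=d$ if $H=1$. Let $g_1=H$ and $g_l=1$ for $l\ge2$. For each level $l\ge1$, set
$$L_l=\Big\lceil C_0\Big(l+\log\frac{dH}{\delta\delta_p\epsilon_p}\Big)\Big\rceil,\qquad J_l=2dHlL_l,\qquad \tau_l=\frac{L_l^2}{\epsilon_p},\qquad \sigma_l=J_l\tau_l^2,$$
$$\alpha_l^{-2}=DH^2L_l^5\,4^l+\frac{d^{5/2}H^{7/2}L_l^7\,2^l}{\epsilon_p},\qquad n_l=\Big\lceil\frac{20g_l}{H\alpha_l^2}\Big\rceil,\qquad \eta_l=dHL_l\tau_l\alpha_l^2 .$$

**Nodes.** A *node* $v=(l,j)$, with $j\le J_l$, is the $j$-th version of level $l$. For $l\ge2$ it has a parent $(l-1,p(v))$. We write $v[m]$ for its ancestor at level $m$, with $v[l]=v$. For each stage $h$, the node stores a matrix $\Lambda_h^v$ and vectors
$$w_h^{v,\kappa,m}\in\mathbb R^d,\qquad \max\{1,l-W\}\le\kappa\le l,\quad 0\le m\le l .$$
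We put $w_h^{v,\kappa,m}=0$ for $m>l$. The nodes $(l,1)$ exist from the start, with $p=1$, $\Lambda=I$ and all vectors zero.

**The policy of a node.** Fix a node $v$ of level $l$ and a triple $(h,s,a)$, and write $\phi=\phi(s,a)$. The *depth* of the triple is the largest $\kappa\in\{0,\dots,l\}$ such that
$$\|\phi\|_{(\Lambda_h^{v[m]})^{-1}}\le\alpha_m\quad\text{for all } m\in[\kappa].$$
If $\kappa<l$, the triple is a *miss at level $\kappa+1$*.

If $\kappa=0$, set $Q_h^v(s,a)=H-h+1$ and $R_h^{v,m}(s,a)=H\,\mathbb 1\{m=1\}$ for $m\in[l]$. Otherwise let $v'=v[\min\{l,\kappa+W\}]$ and set
$$Q_h^v(s,a)=\mathrm{clip}_{H-h+1}\big(\phi^\top w_h^{v',\kappa,0}+2^{-\kappa}/100\big),$$
$$R_h^{v,m}(s,a)=\mathrm{clip}_H\big(\mathbb 1\{m=\kappa+1\}+\phi^\top w_h^{v',\kappa,m}\big).$$
Let $a^*$ maximize $Q_h^v(s,\cdot)$, with a fixed rule for ties. Define $V_h^v(s)=Q_h^v(s,a^*)$ and $U_h^{v,m}(s)=R_h^{v,m}(s,a^*)$. Both are zero at stage $H+1$.

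The deterministic policy $\pi^v$ starts with $v$ in control. At each stage the node in control plays its action $a^*$ and hands control to the corresponding $v'$. After a step of depth zero, the episode is finished with a fixed action and no more misses are counted. Thus $U^{v,m}$ estimates $g_m$ times the expected number of misses at level $m$.

Given $s_1$, put $\hat u_m=U_1^{v,m}(s_1)$ for $m\le l$ and $\hat u_{l+1}=H$. The node *blames* the smallest $m\in[l+1]$ that maximizes $m^22^{-m}\hat u_m$. This level has $\hat u_m>0$.

**Gates and buckets.** A node $x$ of level $m$ has gates $i=0,1,2,\dots$, where gate $i$ has quota $2^in_m$, scale $\sigma_m$ and $L_m$-noise. As an exception, the gates of $(m,J_m)$ stop everybody. A user stopped at gate $i$ of $x$ produces a *record*.

- If $i=0$, the record is a *vote* and has mass $1$.
- If $i\ge1$, the record contains one *sample* $(h,\phi,r,s')$ for each of the user's misses at level $m$, where $r$ and $s'$ are the observed reward and next state. The sample has weight $\omega=\alpha_m^2/\|\phi\|^2_{(\Lambda_h^x)^{-1}}<1$. The record has mass $2^{-i}+g_m\cdot(\text{number of samples})/H\le2$.

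The *bucket* of $x$ accepts records until its total mass is at least $n_m$, and then closes. For $x=(m,j)$, let $\mathcal D_h^x$ be the stage-$h$ samples in the buckets of $(m,1),\dots,(m,j-1)$.

---

**Algorithm 1: MUTE, episode $k$**

1. Receive $s_1^k$ and set $j_1=\dots=j_k=1$.
2. For $l=1,\dots,k$, with $v=(l,j_l)$:
   - (a) If $l\ge2$ and $p(v)>j_{l-1}$, set $j_{l-1}\leftarrow p(v)$ and restart line 2.
   - (b) If $l\ge2$ and $p(v)<j_{l-1}$, set $m=l$, $i=0$, $\pi=\pi^{(l-1,j_{l-1})}$ and go to line 4.
   - (c) Let $m$ be the level blamed by $v$ at $s_1^k$. If $m\le l$, choose $i\ge1$ with $\hat u_m\in(H2^{-i},H2^{1-i}]$, set $\pi=\pi^v$ and go to line 4.
3. Execute $\pi_k=\pi^{(k,j_k)}$ and end the episode.
4. Arrive at gate $i$ of $x=(m,j_m)$. On passing, set $j_m\leftarrow j_m+1$ and restart line 2.
5. Execute $\pi_k=\pi$ and offer the record to the bucket of $x$. If this closes the bucket and $j_m<J_m$, run Algorithm 2 on $x$.

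---

**Algorithm 2: building $v^+=(l,j+1)$ from $v=(l,j)$**

The scalar $\zeta$, the vectors $z$ and the upper triangles of the symmetric matrices $Z$ consist of fresh $L_l$-noises.

1. If $l\ge2$, set $p(v^+)=p(v)+\mathbb 1\{(\text{votes in the bucket of }v)+\tau_l\zeta\ge n_l/4\}$.
2. For each $h$, let $\Lambda=\Lambda_h^v$. Summing over the stage-$h$ samples in the bucket of $v$, set
$$\Lambda_h^{v^+}=(1+2\eta_l)\Lambda+\Lambda^{1/2}\Big(\sum\omega\,\Lambda^{-1/2}\phi\phi^\top\Lambda^{-1/2}+H\alpha_l^2\tau_lZ\Big)\Lambda^{1/2},$$
with entries rounded to multiples of $\eta_l/d$.
3. For $h=H,\dots,1$ and each pair $(\kappa,m)$, let $x=v^+[\kappa]$ and $\Lambda=\Lambda_h^x$. Use the target $y=r+V_{h+1}^{v^+}(s')$ if $m=0$, and $y=U_{h+1}^{v^+,m}(s')$ otherwise. Set
$$w_h^{v^+,\kappa,m}=\Lambda^{-1/2}\Big(\sum_{\mathcal D_h^x}\omega\,\Lambda^{-1/2}\phi\,y+H^2\alpha_\kappa\sqrt{J_l}\,\tau_l\,z\Big),$$
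with entries rounded to multiples of $\alpha_\kappa/d$.

---

**Theorem 5.1.** *For a sufficiently large absolute constant $C_0$, the following hold.*

*(i) MUTE is $(\epsilon_p,\delta_p)$-JDP.*

*(ii) Under Assumption 3.1, with probability at least $1-\delta$, for all $\epsilon\in(0,1]$,*
$$N_\epsilon=\tilde O\Big(\frac{d^3H^4}{\epsilon^2}+\frac{d^{7/2}H^{11/2}}{\epsilon_p\,\epsilon}+\frac{d^2H^2}{\epsilon_p^2}\Big).$$
*For $H=1$, the first term can be replaced by $d^2/\epsilon^2$.*

**Remark 5.2.** On the event in (ii), $\Delta_k\to0$. For $\epsilon_0\le1$ we also have $\sum_{k\le K}\Delta_k\le K\epsilon_0+\int_{\epsilon_0}^1N_\epsilon\,d\epsilon+HN_1$. Hence the regret is
$$\tilde O\big(\sqrt{d^3H^4K}+d^{7/2}H^{13/2}/\epsilon_p+d^2H^3/\epsilon_p^2\big)$$
for all $K$. The leading term is that of LSVI-UCB, so the factor $\sqrt H$ lost in [7] is recovered.

**Remark 5.3.** A term of order $1/(\epsilon_p\epsilon)$ is necessary when $\delta_p\le\epsilon_p$, by a standard coupling. Let two arms pay $B$ and $1-B$, with $B\sim\mathrm{Bernoulli}(1/2\pm\epsilon)$. Coupled users of the two instances differ with probability $2\epsilon$. The two laws of $\pi_k$ are therefore within $2k\epsilon(2\epsilon_p+\delta_p)$ in total variation, and the better arm cannot be identified while $k\ll1/(\epsilon_p\epsilon)$.

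**Computational complexity.** Episode $k$ has at most $\sum_{l\le k}J_l$ restarts and builds at most one node. Its cost in real arithmetic, including matrix square roots, is polynomial in $d,H,|\mathcal A|,k$ and $L_1$.

## 6 Proof Outline

**Step 1: Private regression is accurate.** Every weighted sample of level $l$ has norm at most $\alpha_l$ after whitening. The privacy noise therefore shrinks at finer levels. A prediction at depth $\kappa$ has error at most $2^{-\kappa}/100$ (Lemma B.2).

**Step 2: A user's gap and its information are proportional.** A user stopped at gate $i$ of level $m$ has gap $O(Hm^22^{-m-i})$. It either votes or supplies $\Omega(H2^{-i}/g_m)$ samples in expectation (Lemma B.3). Control stays $W$ levels finer than a miss, so the later steps without misses cost no more in total than that miss. This saves the factor $H$.

**Step 3: Each level has finitely many versions.** A closed bucket either advances a pointer or doubles a determinant (Lemma B.4). Each gate stops boundedly many users, which gives (ii).

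**Step 4: One user has bounded total influence.** Given what the other users see, changing one user alters at most two buckets, by bounded mass. It also alters at most two gate counts per node, each by one. The resulting Gaussian shifts are square-summable over the infinite run, which gives (i) (Appendix C).

## 7 Conclusion and Future Work

Uniform-PAC learning of linear MDPs is possible under joint differential privacy, but it requires that users not share one published policy. Our leading term is a factor $dH$ above the rate suggested by the minimax regret, and we have not optimized the lower-order terms. We also do not know whether the result extends to $\delta_p=0$.

## Appendix A. Billboard Algorithms are not Uniform-PAC

**Proof of Theorem 4.1.** In the *idle* context both actions pay $0$. In the *active* context, action $b\in\{1,2\}$ pays $1$ and the other pays $0$. Let $X_k$ be the probability that $\pi_k$ gives to action $1$ in the active context. For a finite set $S$, let $P_{b,S}$ be the law of $(X_k)_{k\ge1}$ when exactly the users in $S$ are active. Note that $P_{1,\emptyset}=P_{2,\emptyset}$.

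Let $\lambda$ be a mixture of these countably many laws with positive weights. Each law has a bounded density with respect to $\lambda$. By weak compactness in $L^2(\lambda)$, there are an infinite set $\mathcal K$ and a $[0,1]$-valued function $X_\infty$ of the sequence such that
$$\mathbb E_{b,S}X_k\to\mathbb E_{b,S}X_\infty\quad\text{along }\mathcal K,\text{ for all }b,S. \tag{2}$$
If $\mathbb E_{1,\emptyset}X_\infty\ge1/2$, take $b=2$ and $Y=X$. Otherwise take $b=1$ and $Y=1-X$. We now drop $b$. An active user $k$ has gap $Y_k$, and $\mathbb E_\emptyset Y_\infty\ge1/2$.

Fix $S$ and let $M_k=\mathbb E_S[Y_\infty\mid X_1,\dots,X_k]\in[0,1]$. By martingale convergence, $\mathbb E_S|Y_\infty-M_k|\to0$. Activating user $k$ does not change the law of $X_1,\dots,X_k$, so $\mathbb E_{S\cup\{k\}}M_k=\mathbb E_SY_\infty$. Privacy gives
$$\mathbb E_{S\cup\{k\}}|Y_\infty-M_k|\le e^{\epsilon_p}\,\mathbb E_S|Y_\infty-M_k|+\delta_p .$$
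Therefore
$$\liminf_k\mathbb E_{S\cup\{k\}}Y_\infty\ge\mathbb E_SY_\infty-\delta_p. \tag{3}$$

Starting from $S=\emptyset$, activate users $k_1<\dots<k_n$ in $\mathcal K$ one at a time. Choose each so late that (2) and (3) hold for the current $S$ up to $1/(32n)$. The law of $Y_{k_r}$ depends only on earlier users, so each active user has expected gap at least $1/2-n\delta_p-1/32\ge3/8$.

The total gap is at most $n/4+3N_{1/4}/4$, so $\mathbb EN_{1/4}\ge n/6$. Since $N_{1/4}\le n$, it follows that $\Pr(N_{1/4}\ge n/12)\ge1/11$. ∎

## Appendix B. Proof of Theorem 5.1(ii)

We use the following consequences of taking $C_0$ large.

- Each fixed polynomial in $d,H,2^l,1/\epsilon_p,L_l$ that occurs below is at most $2^{L_l/2}$.
- We have $\sum_le^{-L_l/2}\le\delta\delta_p/2$.
- We have $J_l\le dHL_l^2$, $\;l+W+1\le3L_l/C_0$ and $L_{l+W}\le3L_l$.
- We have $n_l\ge\max\{8\tau_lL_l,\,16L_l\}$.

Let $\bar\Lambda_h^v=I+\sum_{\mathcal D_h^v}\omega\phi\phi^\top$. The next four lemmas are proved in Appendix D.

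**Lemma B.1.** *The following hold for all user sequences and all values of the noise.*

*(a) Algorithm 1 terminates and reads only existing nodes. A user arrives at no more than one gate of any node, and does so at most once.*

*(b) The buckets of level $l$ contain at most $23J_l\alpha_l^{-2}$ samples in total.*

*(c) If $v$ has level $l$ and successor $v^+$, then $\Lambda_h^{v^+}\succeq\Lambda_h^v+\sum\omega\phi\phi^\top$, where the sum is over the stage-$h$ samples in the bucket of $v$. Every node $v$ of level $l$ satisfies*
$$0\preceq\Lambda_h^v-\bar\Lambda_h^v\preceq4\eta_lJ_l\Lambda_h^v,\qquad \Lambda_h^v\preceq2\bar\Lambda_h^v\preceq2^{L_l}I .$$

**Lemma B.2.** *There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which every stored vector $w=w_h^{v,\kappa,m}$, with its target $y$, satisfies*
$$\big|\phi(s,a)^\top w-\mathbb E[y\mid s,a]\big|\le2^{-\kappa}/100\quad\text{whenever }\|\phi(s,a)\|_{(\Lambda_h^{v[\kappa]})^{-1}}\le\alpha_\kappa .$$
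*The expectation is over a fresh transition, with the target function held fixed.*

**Lemma B.3.** *On $\mathcal E$, suppose that a node $v$ of level $l$ blames $m$ at $s_1$. Then*
$$V_1^*(s_1)-V_1^{\pi^v}(s_1)\le8m^22^{-m}\hat u_m .$$
*If $m\le l$, then $\pi^v$ makes at least $\hat u_m/(2g_m)$ misses at level $m$ in expectation.*

**Lemma B.4.** *With probability at least $1-\delta$, the event $\mathcal E$ holds and no node $(l,J_l)$ is ever built.*

**Proof of Theorem 5.1(ii).** We work on the event of Lemma B.4. A user stopped at gate $i$ of level $m$ has
$$\Delta_k\le16Hm^22^{-m-i}. \tag{4}$$
For $i\ge1$, this follows from Lemma B.3 and $\hat u_m\le H2^{1-i}$. For $i=0$, the loop has just gone past the node $(m-1,j_{m-1})$. That node therefore blamed $m$, with $\hat u_m=H$, and Lemma B.3 applies again.

In the same way, a user who reaches line 3 has $\Delta_k\le8H(k+1)^22^{-k-1}$. Such users contribute $O(\log(2H/\epsilon))$ to $N_\epsilon$.

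By (4), only pairs $(m,i)$ with $2^{m+i}<16Hm^2/\epsilon$ contribute otherwise. For these pairs $m,i=O(\log(2H/\epsilon))$. By (1), each pair accounts for at most $J_m(2^in_m+2\sigma_mL_m)$ users. We have
$$2^in_m=\tilde O\Big(\frac{DH^3}{\epsilon^2}+\frac{d^{5/2}H^{7/2}}{\epsilon_p\epsilon}\Big)\ \ (m\ge2),\qquad 2^in_1=\tilde O\Big(\frac{DH^3}{\epsilon}+\frac{d^{5/2}H^{9/2}}{\epsilon_p\epsilon}\Big).$$
Finally, $J_m=\tilde O(dH)$ and $\sigma_m=\tilde O(dH/\epsilon_p^2)$. Summing over the pairs gives the bound, with first term $dDH^4/\epsilon^2$. ∎

## Appendix C. Proof of Theorem 5.1(i)

Consider two user sequences, called worlds $0$ and $1$, that differ only in user $k$. It suffices to treat events that depend on finitely many episodes, since these approximate any event under both laws.

**Conditioning.** Use the same noise in both worlds for episodes $1,\dots,k-1$ and for the gate decisions of user $k$, and condition on it. User $k$ reads only nodes built before episode $k$. Its route and its record are therefore fixed in each world.

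Call a gate *marked* if user $k$ arrives at it in exactly one world. By Lemma B.1(a), each node has at most two marked gates. Condition also on all noise at unmarked gates, again taken to be the same in both worlds.

**Postponing the construction of nodes.** A user learns of a new node either by passing a gate of its predecessor or through a parent pointer. A pointer advances only if there is a vote, because $\tau_lL_l\le n_l/8$. The voter already knows the new parent or a later node in its chain. By induction, no node is read, by a user or by Algorithm 2, before somebody passes a gate of its predecessor.

For nodes built in episode $k$ or later, we may therefore postpone Algorithm 2 until that first pass. This changes no output.

**The observations.** List the following scalars in order of occurrence, using the Gaussians before projection and dividing each scalar by its noise scale.

- At a marked gate, the noisy count in (1), unless the counts in the two worlds force the same decision.
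- In each postponed construction, the noisy vote count and the coordinates of the parenthesized expressions in lines 2 and 3 of Algorithm 2. For matrices we list the upper triangle.

In world $b$, the $t$-th observation is $Y_t=\mu_t^b+G_t$, where $G_t$ is a fresh standard Gaussian. Put $\nu_t=\mu_t^1-\mu_t^0$. We *halt* the list if an observation of level $l$ has $|Y_t-\mu_t^0|>L_l-1$.

We show below that $|\nu_t|\le1$. Hence, before halting, the projection of the noise is inactive in both worlds. By induction, the observations so far determine the routes, policies and records of the users other than $k$, and these are the same in both worlds. They also determine $\mu_t^0$ and $\mu_t^1$. In particular, when a user passes a gate, the relevant bucket is closed in both worlds.

**Differences between buckets.** At most two buckets receive a record of user $k$ in either world, and all other buckets agree. In each world, such a closed bucket consists of at most one record of user $k$ and a prefix of the common sequence of other records. This prefix has mass in $[n_l-2,n_l+2)$, so the two prefixes differ by mass less than $4$.

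Including the two records of user $k$, the buckets differ by total mass at most $12$. This amounts to at most $12$ votes and at most $12H$ samples.

**The total shift.** We bound the contribution of level $l$ to $\sum_t\nu_t^2$.

- There are at most $2J_l$ marked gates. Each gives at most $2\sigma_lL_l+1$ observations with shift $1/\sigma_l$. They contribute at most $6L_l/\tau_l^2$.
- The vote counts contribute at most $144/\tau_l^2$.
- A sample changes one whitened matrix by Frobenius norm $\alpha_l^2$. The matrices contribute at most $(12H\alpha_l^2)^2/(H\alpha_l^2\tau_l)^2=144/\tau_l^2$.
- The matrices increase along each chain, so a sample of level $\kappa$ has $\|\omega\Lambda^{-1/2}\phi\,y\|_2\le H\alpha_\kappa$. Common samples have the same targets in both worlds. For one node and one index $m$, the regressions over all $(h,\kappa)$ thus contribute at most $144/(J_l\tau_l^2)$. All regressions of the level contribute at most $144(l+1)/\tau_l^2$.

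The sum is at most $10L_l/\tau_l^2=10\epsilon_p^2/L_l^3$. Since $L_l^3\ge C_0^3l^2\log(e/\delta_p)$, we obtain
$$\sum_t\nu_t^2\le\rho:=\frac{\epsilon_p^2}{8\log(2/\delta_p)}\le\epsilon_p\le1 .$$

**Change of measure.** Under world $1$, the log-likelihood ratio of the observations is $\sum_t(\nu_tG_t+\nu_t^2/2)$. The shifts are predictable, so $\mathbb E\exp(\lambda\sum_t\nu_tG_t)\le e^{\lambda^2\rho/2}$ for all $\lambda$. The log-ratio therefore exceeds $\epsilon_p$ with probability at most $e^{-\epsilon_p^2/(8\rho)}=\delta_p/2$.

Halting at an observation of level $l$ requires $|G_t|>L_l-2$, which has probability at most $e^{-L_l}$. Level $l$ has at most $e^{L_l/2}$ observations, so halting has probability at most $\delta_p/2$.

Without halting, $(\pi_j)_{j\ne k}$ is the same function of the observations in both worlds. Hence $\Pr_1(E)\le e^{\epsilon_p}\Pr_0(E)+\delta_p$. Averaging over the conditioned noise completes the proof. ∎

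## Appendix D. Proofs of the Lemmas in Appendix B

### D.1 Proof of Lemma B.1

(a) A pass at gate $i$ of level $l$ is preceded by $2^in_l$ stopped users, each of whom offered mass at least $2^{-i}$. So the bucket is closed and the successor exists.

A pointer advances only if the bucket contains a vote. A voter at $v$ holds an index $j_{l-1}>p(v)$, so the new parent exists.

Each restart increases some $j_l\le J_l$, so the loop terminates. After a pass the index of that level increases, so the user never returns to the node.

(b) A bucket has mass less than $n_l+2$. It therefore has at most $H(n_l+2)/g_l\le20\alpha_l^{-2}+3H\le23\alpha_l^{-2}$ samples.

(c) The matrix $H\alpha_l^2\tau_lZ$ and the rounding error each have operator norm at most $\eta_l$. By induction $\Lambda_h^v\succeq I$, so
$$0\preceq\Lambda_h^{v^+}-\Lambda_h^v-\sum\omega\phi\phi^\top\preceq4\eta_l\Lambda_h^v .$$
Summing along the increasing chain gives $0\preceq\Lambda_h^v-\bar\Lambda_h^v\preceq4\eta_lJ_l\Lambda_h^v$. Moreover,
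$$4\eta_lJ_l\le4d^2H^2L_l^5\alpha_l^2/\epsilon_p\le1/2,$$
so $\Lambda_h^v\preceq2\bar\Lambda_h^v$. The last inequality follows from (b). ∎

### D.2 Proof of Lemma B.2

Fix $\kappa$ and $h$, and write $L,\alpha,J,\eta$ for the parameters of level $\kappa$.

**The targets lie in a finite class.** Samples of level $\kappa$ are used only by nodes of level $l\le\kappa+W$. A target function of such a node is determined by $l$, $m$ and the stage-$(h+1)$ parameters of the node and its ancestors. These are at most $l(d^2+d(l+1)(W+1))$ scalars.

Each scalar is polynomially bounded by Lemma B.1 and is rounded, so it has at most $e^{3L}$ possible values. All targets thus lie in a fixed class of at most $e^{d^2L^4}$ functions with values in $[0,H]$. If $H=1$, the only targets are $r$ and $0$. In both cases the class has size at most $e^{DL^4}$.

**Concentration.** For a fixed target, $\mathbb E[y\mid s,a]=\phi^\top w^*$ with $\|w^*\|_2\le H\sqrt d$. Let $\xi=y-\phi^\top w^*$. Whether a transition becomes a sample of level $\kappa$, and its weight, are decided before its reward and next state are drawn. Each set $\mathcal D_h^x$ of level $\kappa$ is a prefix of the resulting sequence.

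Apply Lemma E.1 to $\sqrt\omega\,\phi$ and $\sqrt\omega\,\xi$ with $R=H/2$, and take a union bound over the class. With probability at least $1-e^{-L}$, for all targets and all nodes $x$ of level $\kappa$,
$$\Big\|\sum_{\mathcal D_h^x}\omega\phi\,\xi\Big\|^2_{(\bar\Lambda_h^x)^{-1}}\le\frac{H^2}{2}\Big(\frac{dL}{2}+DL^4+L\Big)\le DH^2L^4. \tag{5}$$
Let $\mathcal E$ be the event that (5) holds for all $\kappa$ and $h$. It fails with probability at most $\sum_\kappa He^{-L_\kappa}\le\delta/2$.

**The error.** Let $x=v[\kappa]$, $\Lambda=\Lambda_h^x$ and $\bar\Lambda=\bar\Lambda_h^x$, and let $l$ be the level of $v$. The vector $\tilde w$ before rounding satisfies
$$\tilde w-w^*=\Lambda^{-1}\Big(\sum\omega\phi\,\xi-w^*\Big)-\Lambda^{-1}(\Lambda-\bar\Lambda)w^*+H^2\alpha\sqrt{J_l}\,\tau_l\Lambda^{-1/2}z .$$
For the initial nodes this holds with no samples and $z=0$. We bound the three terms in the $\Lambda$-norm.

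By (5) and $\Lambda\succeq\bar\Lambda\succeq I$, the first term is at most $2H\sqrt DL^2$.

By Lemma B.1,
$$\|w^*\|_\Lambda^2\le2\|w^*\|^2_{\bar\Lambda}\le2H^2(d+23J\alpha^{-2})\le49H^2J\alpha^{-2}.$$
The second term is therefore at most $4\eta J\|w^*\|_\Lambda\le28d^{5/2}H^{7/2}L^6\alpha/\epsilon_p$.

Since $L_l\le3L$ and $\|z\|_2\le\sqrt dL_l$, the third term is at most $81dH^{5/2}L^4\alpha/\epsilon_p$.

Rounding changes a prediction by at most $\alpha$. If $\|\phi\|_{\Lambda^{-1}}\le\alpha$, the prediction error is thus at most
$$3H\sqrt DL^2\alpha+\frac{109\,d^{5/2}H^{7/2}L^6\alpha^2}{\epsilon_p}\le\Big(\frac3{\sqrt L}+\frac{109}L\Big)2^{-\kappa}\le\frac{2^{-\kappa}}{100}.\qquad∎$$

### D.3 Proof of Lemma B.3

For $t\le l$, let $u_t$ be $g_t$ times the expected number of misses at level $t$ under $\pi^v$. Put $u_{l+1}=H$. Let $\kappa_h$ be the depth of step $h$ with respect to the node in control. Define
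$$\Gamma=\sum_{t=1}^{l+1}2^{1-t}u_t,\qquad B=\mathbb E\sum_{h:\ \kappa_h\ge1}2^{-\kappa_h},$$
where the second sum ends at the first step of depth zero, if there is one.

We first show that $B\le2\Gamma$. The misses contribute $\sum_{t=2}^l2^{1-t}u_t$ to $B$. At any other step, $\kappa_h$ equals the level in control. These steps together contribute at most $H2^{-l'}$, where $l'$ is the lowest level ever in control.

Either $l'=l$, or $l'=\kappa_{h'}+W$ for some miss $h'$ of positive depth. In the second case $H2^{-l'}\le2^{-\kappa_{h'}}$. Hence
$$B\le H2^{-l}+2\sum_{t=2}^l2^{1-t}u_t\le2\Gamma .$$

At depth $\kappa\ge1$ we have $v'[\kappa]=v[\kappa]$, so Lemma B.2 gives
$$r_h+\mathbb P_hV_{h+1}^{v'}\le Q_h^v\le r_h+\mathbb P_hV_{h+1}^{v'}+2^{-\kappa}/50 .$$
At depth zero, $Q_h^v=H-h+1$. Backward induction over all nodes shows that $V_h^v\ge V_h^*$. Telescoping the upper bound along $\pi^v$ gives
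$$V_1^*(s_1)-V_1^{\pi^v}(s_1)\le u_1+B/50\le2\Gamma. \tag{6}$$

The scaled expected miss counts lie in $[0,H]$. They obey the recursion that defines $U$, with exact expectations in place of regressions. At depth zero the two agree, and clipping does not increase the error. Lemma B.2 and telescoping therefore give
$$|\hat u_t-u_t|\le B/100\le\Gamma/50\quad\text{for all }t\in[l+1]. \tag{7}$$

Let $M=m^22^{-m}\hat u_m=\max_tt^22^{-t}\hat u_t$. By (7),
$$\frac{24}{25}\Gamma\le\sum_t2^{1-t}\hat u_t\le\frac{\pi^2}3M,$$
so $\Gamma\le4M$. Together with (6), this proves the first claim.

Since $m^22^{-m}\le9/8$, we also have $\Gamma\le4.5\,\hat u_m$. Then (7) gives $u_m\ge\hat u_m/2$, which is the second claim. ∎

### D.4 Proof of Lemma B.4

Fix a node $x$ of level $l$. If user $k$ is stopped at a gate $i_k\ge1$ of $x$ while its bucket is open, let $X_k\in[0,1]$ be $g_l/H$ times the number of samples in the record. Otherwise let $X_k=0$. Let $\bar X_k$ be the conditional mean of $X_k$ given the past and the route of user $k$.

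By Lemma E.2 and a union bound over nodes, with probability at least $1-\sum_lJ_le^{-L_l}\ge1-\delta/2$,
$$\sum_{k\le K}\bar X_k\le2\sum_{k\le K}X_k+2L_l\quad\text{for all }x\text{ and }K. \tag{8}$$
Assume (8) and $\mathcal E$.

When line 2(c) is reached at a node $v$, the tests in (a) and (b) have failed at every level up to that of $v$. Hence $v[m]=(m,j_m)$ for all these levels, and the recorded misses are misses with respect to the matrices of $x$. By Lemma B.3, $\bar X_k\ge2^{-i_k}/2$ for each accepted record that is not a vote.

Suppose that the successor of $x$ is built and the pointer does not advance, or that $l=1$. Then the bucket has fewer than $n_l/2$ votes. Summing over its other records and using (8),
$$\frac{n_l}2\le\sum(2^{-i_k}+X_k)\le5\sum X_k+4L_l .$$
Thus $\sum X_k\ge n_l/20$, and the bucket contains at least $Hn_l/(20g_l)\ge\alpha_l^{-2}$ samples.

Each sample has $\omega\|\phi\|^2_{(\Lambda_h^x)^{-1}}=\alpha_l^2$. By Lemma B.1(c) and the inequality $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$, the product $\prod_h\det\Lambda_h$ at least doubles from $x$ to its successor. Along the chain this product starts at $1$, never decreases, and is at most $2^{dHL_l}$. So there are at most $dHL_l$ such buckets.

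For $l\ge2$, the pointer advances at most $J_{l-1}-1$ times. Level $l$ therefore has at most $J_{l-1}+dHL_l<J_l$ nodes. Level $1$ has at most $1+dHL_1<J_1$ nodes. ∎

## Appendix E. Auxiliary Lemmas

**Lemma E.1 ([1], Theorem 1).** *Let $x_t\in\mathbb R^d$ be predictable, and let $\xi_t$ be adapted and conditionally $R$-sub-Gaussian. Put $\Sigma_t=I+\sum_{s\le t}x_sx_s^\top$. With probability at least $1-\delta'$, for all $t$,*
$$\Big\|\sum_{s\le t}x_s\xi_s\Big\|^2_{\Sigma_t^{-1}}\le2R^2\log\frac{\det(\Sigma_t)^{1/2}}{\delta'} .$$

**Lemma E.2.** *Let $X_t\in[0,1]$ be adapted, with conditional means $\bar X_t$. With probability at least $1-e^{-L}$, we have $\sum_{s\le t}\bar X_s\le2\sum_{s\le t}X_s+2L$ for all $t$.*

*Proof.* On $[0,1]$ we have $e^{-x}\le1-x/2$. Hence $\exp\big(\sum_{s\le t}(\bar X_s/2-X_s)\big)$ is a supermartingale, and Ville's inequality gives the claim. ∎
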